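# Unknown Coordinate Scales Cube the Complexity of Minimax Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study bilinearly coupled minimax problems that are well conditioned after an unknown rescaling of the coordinates. In the right scaling, let $\kappa$ bound each player's condition number and let $\lambda\ge\sqrt\kappa$ bound the coupling. A method that knows the scaling needs only $\widetilde{\mathcal O}(\lambda)$ gradient evaluations. We prove that an unknown diagonal metric with entries in $[1,\chi]$, where $\chi\le\kappa$, raises the dimension-free complexity to $\widetilde\Theta(\lambda\chi)$. In this range, no method beats ignoring the scaling by more than logarithmic factors. For $\kappa=\chi=\lambda^2$, the complexity rises from $\lambda$ to $\lambda^3$. The hard problems are quadratic, and the lower bound holds for arbitrary methods with no span assumption. We also give a randomized method for which larger ranges $\chi$ cost only an additive term.

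## 1 Introduction

This paper concerns the problem

$$\min_{x\in\mathbb R^{d_x}}\max_{y\in\mathbb R^{d_y}}\ \mathcal L(x,y)=f(x)+x^\top By-g(y),\tag{1}$$

with $f$ and $g$ smooth and strongly convex. Optimal methods for (1) are tuned to the constants of the problem. Recent work removes such tuning. In particular, MA⁴EG (Anonymous, 2026) adapts to both smoothness and strong convexity-concavity while keeping an accelerated rate.

However, these constants depend on the units chosen for each coordinate. A fully adaptive method should perform nearly as well as a tuned method run in the best units. Per-coordinate step sizes and diagonal preconditioners are meant to achieve this. We ask whether any method can.

**Contributions.** We show that the answer is no and determine the price up to logarithms. An unknown scaling can *cube* the number of gradient evaluations needed for (1). The same construction rules out scale-adaptive versions of both guarantees of MA⁴EG.

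### 1.1 Preliminaries and Notation

Write $z=(x,y)$, $F=(\nabla_x\mathcal L,-\nabla_y\mathcal L)$ and $\|z\|_H^2=z^\top Hz$. Let $z^\star$ be the saddle point. The class $\mathcal P(\kappa,\lambda,\chi)$ consists of problems (1), each with a diagonal matrix $H=\operatorname{diag}(H_x,H_y)$, such that:

- $I\preceq H\preceq\chi I$;
- $f$ and $g$ are $1$-strongly convex and $\kappa$-smooth in $\|\cdot\|_{H_x}$ and $\|\cdot\|_{H_y}$, respectively;
- $|x^\top By|\le\lambda\|x\|_{H_x}\|y\|_{H_y}$ for all $x,y$.

A *method* knows the dimensions and $\kappa,\lambda,\chi,\varepsilon$, but not $H$. It may query $F$ anywhere and compute without limit between queries. It seeks an *$\varepsilon$-solution*, meaning a point $\hat z$ with $\|\hat z-z^\star\|_H\le\varepsilon\|z^\star\|_H$.

The symbols $\lesssim$, $\gtrsim$, $\asymp$ hide absolute constants, and tildes hide logarithms.

### 1.2 Prior Work

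**Optimal methods in a known metric.** When $H$ is known, (1) has complexity $\widetilde\Theta(\sqrt\kappa+\lambda)$. Zhang et al. (2022) proved the lower bound for span methods. Jin et al. (2022), Kovalev et al. (2022) and Thekumparampil et al. (2022) attained it. That lower bound applies even when the metric is given, so it does not measure the cost of finding one. Our lower bound is larger by a factor of up to $\kappa/\log\kappa$.

**Adaptivity to scalar constants.** Anchoring gives an $\mathcal O(1/k^2)$ rate in squared gradient norm (Yoon & Ryu, 2021). Sun et al. (2026) retain it with backtracking. MA⁴EG retains it without line search and adds linear convergence under strong convexity-concavity. Our methods are given all scalar constants, so the obstruction comes from the metric alone.

**Per-coordinate step sizes.** Ene et al. (2021) give coordinatewise adaptive methods for variational inequalities, with bounds that sum over coordinates. For minimization, Kunstner et al. (2023) compete with the best diagonal preconditioner up to a factor $\sqrt{2d}$. Jambulapati et al.​ (2023) compute near-optimal diagonal preconditioners for positive definite systems, and show that Jacobi scaling at most squares the optimal condition number. Our upper bound adapts that last idea. We know of no earlier lower bound for minimax problems with an unknown scaling.

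**Lower-bound techniques.** We use resisting oracles (Nemirovski & Yudin, 1983), randomly hidden chains (Woodworth & Srebro, 2016; Carmon et al., 2020), and Gaussian matrix perturbations (Simchowitz et al., 2018). Our new ingredient is a chain that is long in the given coordinates but has shortcuts in a hidden *diagonal* metric.

## 2 The Price of an Unknown Scaling

Throughout this section, $\kappa\ge\kappa_0$, $\lambda\ge\sqrt\kappa$, $\chi\ge4$ and $0<\varepsilon\le\varepsilon_0$. The constants $\kappa_0,\varepsilon_0,c,C>0$ are absolute.

**Theorem 1 (Lower bound).** *Consider a method making at most*

$$N_0=c\,\lambda\min\Big\{\chi,\frac{\kappa}{\log\kappa}\Big\}\log\frac1\varepsilon$$

*queries in dimensions $d_x=d_y=d$. In each case below, there is a quadratic problem in $\mathcal P(\kappa,\lambda,\chi)$ on which it fails to return an $\varepsilon$-solution with probability at least $3/4$.*

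*(a) The method is deterministic, and $d\ge(\lambda/\varepsilon)^C$.*

*(b) The method is randomized, the oracle may err by $\delta\|z\|$ at a query $z$ for some $\delta\in(0,1]$, and $d\ge(\lambda/(\varepsilon\delta))^C$.*

*(c) The method is randomized, the oracle is exact, and $d\ge(\lambda/\varepsilon)^{CN_0}$.*

**Theorem 2 (Upper bound).** *On $\mathcal P(\kappa,\lambda,\chi)$, a deterministic method finds an $\varepsilon$-solution with $\mathcal O(\lambda\chi\log(\lambda\chi/\varepsilon))$ queries. With $R=\lceil\log_2\log_2\chi\rceil$, Algorithm 1 in Appendix A finds one with probability at least $1-\theta$ using*

$$\mathcal O\Big(\lambda\kappa\log\frac\lambda\varepsilon+\kappa R\log\frac{(d_x+d_y)R}{\theta}\Big)$$

*queries.*

**Corollary 1 (Cubic gap).** *On $\mathcal P(s^2,s,s^2)$, knowing $H$ permits $\mathcal O(s\log(s/\varepsilon))$ queries. Without $H$, the worst-case complexity over all dimensions, deterministic or randomized, lies between*

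$$\Omega\Big(\frac{s^3}{\log s}\log\frac1\varepsilon\Big)\quad\text{and}\quad\mathcal O\Big(s^3\log\frac s\varepsilon\Big).$$

### 2.1 Discussion

With a known metric, the costs of curvature and coupling add. With an unknown metric they multiply. The cubic gap has no counterpart for positive definite linear systems, where Jacobi scaling at most squares the iteration count.

For the setting of MA⁴EG, take $\lambda=\chi=\kappa$. In the metric $H$, the operator is then strongly monotone with $\mu=1$ and Lipschitz with $L=2\kappa$. Theorem 1 has two consequences.

- The complexity is $\widetilde\Omega((L/\mu)^2)$. This is the order of plain gradient descent-ascent, so the advantage of extragradient methods is lost.
- Given a large $k$, choose $\varepsilon=\varepsilon_0$ and $\kappa\asymp\sqrt{k\log k}$. Since $\|F(z)\|_{H^{-1}}\ge\|z-z^\star\|_H$, the output after $k$ queries satisfies, in the worst case,
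$$\|F(\hat z)\|_{H^{-1}}^2\gtrsim\frac{L^2\|z^\star\|_H^2}{k\log k}.$$
Thus no dimension-free $\mathcal O(1/k^2)$ guarantee can hold relative to the best scaling.

The dimension in Theorem 1(c) is exponential in $N_0$. We do not rule out faster randomized methods that use exact answers and pay factors of $\log d$. Nor do we determine the complexity when the two players have different condition numbers.

### 2.2 Proof Outline

We start from a nearest-neighbor chain with coupling strength $\lambda\chi$. Its solution is spread over $\lambda\chi$ links, and each query reveals one link. We need a metric in which this chain has coupling only $\lambda$.

View the coupling as the signed area of the polygon with vertices $(x_t,y_t)$. Coarsen the polygon repeatedly. At resolution $\chi$, the remaining area form has strength $\lambda$, and the discarded area is a sum of local terms. We cancel those terms using *copies* of the chain variables, and let the metric penalize disagreement between a copy and its original.

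Each copy is attached to the chain at one point beyond its original. The method therefore discovers it too late to use it as a shortcut. A Poincaré inequality supplies the required strong convexity.

Finally, we construct a random eigenvector of the metric whose entries are martingale differences. Embedding the problem with independent copies of this vector makes the metric diagonal while keeping future links unpredictable.

## 3 Conclusion

Acceleration is compatible with unknown smoothness and unknown strong convexity-concavity, but not with unknown coordinate scales. For bilinearly coupled problems, the dimension-free cost can be cubic. The main remaining question is the exact-oracle randomized complexity in polynomial dimension.

## References

Anonymous. MA⁴EG: Moving-anchor adaptive-adaptive accelerated extra gradient method. Submitted to ICLR 2027, 2026.

C. Bekas, E. Kokiopoulou, and Y. Saad. An estimator for the diagonal of a matrix. *Applied Numerical Mathematics*, 2007.

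Y. Carmon, J. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 2020.

A. Ene, H. Nguyen, and A. Vladu. Adaptive gradient methods for constrained convex optimization and variational inequalities. *AAAI*, 2021.

A. Jambulapati, J. Li, C. Musco, K. Shiragur, A. Sidford, and K. Tian. Structured semidefinite programming for recovering structured preconditioners. arXiv:2310.18265, 2023.

Y. Jin, A. Sidford, and K. Tian. Sharper rates for separable minimax and finite sum optimization via primal-dual extragradient methods. *COLT*, 2022.

D. Kovalev, A. Gasnikov, and P. Richtárik. Accelerated primal-dual gradient method for smooth and convex-concave saddle-point problems with bilinear coupling. *NeurIPS*, 2022.

F. Kunstner, V. Portella, M. Schmidt, and N. Harvey. Searching for optimal per-coordinate step-sizes with multidimensional backtracking. arXiv:2306.02527, 2023.

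A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

M. Simchowitz, A. El Alaoui, and B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. *STOC*, 2018.

D. Sun, L. Zhang, and W. Zhao. Convergence analysis of the restarted moving-anchored extra-gradient method in the absence of local Lipschitz continuity. arXiv:2607.07585, 2026.

K. Thekumparampil, N. He, and S. Oh. Lifted primal-dual method for bilinearly coupled smooth minimax optimization. *AISTATS*, 2022.

B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. *NeurIPS*, 2016.

T. Yoon and E. Ryu. Accelerated algorithms for smooth convex-concave minimax problems with $\mathcal O(1/k^2)$ rate on squared gradient norm. *ICML*, 2021.

J. Zhang, M. Hong, and S. Zhang. On lower iteration complexity bounds for the convex concave saddle point problems. *Mathematical Programming*, 2022.

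## A Algorithm Specifications

**Base method** (Jin et al., 2022; Kovalev et al., 2022; Thekumparampil et al., 2022). Suppose $f,g$ are $1$-strongly convex and $\kappa'$-smooth in the Euclidean norm, and $\|B\|\le\lambda'$. Then a deterministic method reduces the distance to the saddle point by a factor $\varepsilon'$ using

$$\mathcal O\big((\sqrt{\kappa'}+\lambda')\log((\kappa'+\lambda')/\varepsilon')\big)$$

evaluations of $\nabla f,\nabla g,B,B^\top$. Each evaluation takes at most two queries to $F$. For example, $By=F_x(0,y)-F_x(0,0)$.

**Algorithm 1 (Probe and rescale).** The probe is a nonlinear version of randomized diagonal estimation (Bekas et al., 2007).

1. Let $\phi=(\nabla f,\nabla g)$ and $w=\mathbf 1$. Set $J=\lceil12\log(2(d_x+d_y)R/\theta)\rceil$.
2. Repeat $R$ times:
   - Draw $J$ batches, each of $\lceil100\kappa\rceil$ independent vectors $\zeta\sim\mathcal N(0,\operatorname{diag}(w)^{-1})$.
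   - In each batch, average $Y_i=\sqrt{w_i}\operatorname{sign}(\zeta_i)(\phi_i(\zeta)-\phi_i(-\zeta))$ for every $i$.
   - Replace $w_i$ by the upper quartile of its $J$ averages, or by $1$ if that quartile is not positive.
3. Run the base method in the metric $\operatorname{diag}(w)/(8\kappa)$, with $\kappa'=8\kappa^2$, $\lambda'=8\kappa\lambda$ and $\varepsilon'=\varepsilon/\sqrt{8\kappa}$.

## B Omitted Proofs of Section 2

### B.1 The Model Problem

Until the end of Appendix B.3, fix an integer $n\ge1$ and let

$$m=2^n,\qquad\chi=m^2,\qquad\kappa=n\chi,\qquad\lambda\ge\sqrt\kappa,\qquad\gamma=\frac1{\lambda m},\qquad\rho=1-\gamma\ge\frac34 .$$

Let $r=\lceil C_0\lambda m\log(\lambda/\varepsilon)\rceil\ge4m$, where $C_0$ is a large absolute constant. The letter $p$ denotes a quantity bounded by an absolute power of $\lambda/\varepsilon$, and may change between occurrences.

**Variables.** Both players have the same variables, arranged in *groups* $-r<k\le r$. Every variable has a weight $a_i$, a level, and a *stamp* recording when it can be discovered. Variables of groups outside this range are read as zero.

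Group $k$ contains the *chain variables* $x_t$ for $(k-1)m<t\le km$. They have level $0$ and stamp $\max\{t,1\}$. The first and last, written $\underline x_k$ and $\bar x_k$, have weight $m$. The others have weight $1$.

A *cell* of level $\ell\in\{0,\dots,n\}$ is a set $\{i2^\ell+1,\dots,(i+1)2^\ell\}$ of group indices, with $i\in\mathbb Z$. A *window* of level $\ell\ge1$ is a union $W$ of two adjacent cells of that level. Each $k$ lies in two windows per level. Put $s(W)=\max W+2^{\ell+1}$, so that

$$2^{\ell+1}\le s(W)-k<2^{\ell+2}\qquad(k\in W).\tag{2}$$

For each window $W\ni k$ of level $\ell$, group $k$ contains a *copy* $x_k^W$. It has level $\ell$, weight $m2^{-\ell}$ and stamp $\max\{m\,s(W),1\}$.

There are $T\le p$ variables per player, and each group has total weight at most $5m$. Order the variables by stamp, breaking ties by level. By (2), levels are nondecreasing within each group.

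**Metric.** In the model problem, $\|x\|^2=\sum_ia_ix_i^2$, and matrices are written in the orthonormal coordinates $\sqrt{a_i}x_i$. For sequences on $\mathbb Z$, let $|\cdot|$ be the unweighted $\ell_2$ norm and $\Delta$ the difference operator. Define

$$\operatorname{Var}_\ell(x)=\sum_k\min_{u\in\mathbb R}\sum_{\substack{i\in\text{group }k\\ \text{level}(i)\le\ell}}a_i(x_i-u)^2,\qquad\|x\|_{H_0}^2=\|x\|^2+\frac\chi4\sum_{\ell=0}^n2^{-\ell}\operatorname{Var}_\ell(x).$$

Then $I\preceq H_0\preceq\chi I$. Let $D_\ell(x)$ be the sum of $a_i(x_i-\bar x_k)^2$ over all groups $k$ and their level-$\ell$ variables. For $\ell\ge1$ we have $D_\ell=m2^{-\ell}d_\ell^2$, where

$$d_\ell(x)^2=\sum_{W\text{ of level }\ell}\ \sum_{k\in W}(x_k^W-\bar x_k)^2 .$$

Taking $u=\bar x_k$ gives $\operatorname{Var}_\ell\le\sum_{j\le\ell}D_j$. Conversely, $D_\ell\le8\operatorname{Var}_\ell$, because $\bar x_k$ has weight $m$ and one level of a group has weight at most $3m$. Also, $m|\bar x|^2\le\|x\|^2\le10m|\bar x|^2+2\sum_\ell D_\ell$. Summing geometric series yields

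$$\|x\|_{H_0}^2\asymp m|\bar x|^2+\chi D_0(x)+m\chi\sum_{\ell=1}^n4^{-\ell}d_\ell(x)^2.\tag{3}$$

**Convex part.** Let $E_{\rm in}$ and $E_{\rm out}$ be the sums of $(x_{t+1}-x_t)^2$, $t\in\mathbb Z$, over edges inside groups and between groups, respectively. With $\beta=(m+\kappa/\lambda)/\rho$ and $\beta'=m-\kappa/\lambda$, set

$$2q(x)=\kappa\chi E_{\rm in}+\kappa mE_{\rm out}+\sum_k(\beta\underline x_k^2+\beta'\bar x_k^2)+m\chi\sum_{\ell=1}^n4^{-\ell}\sum_{W\text{ of level }\ell}\ \sum_{k\in W}(x_k^W-\bar x_{s(W)})^2 .$$

We call the last summands the *ties*.

**Coupling.** For sequences $a,b$, put $\omega(a,b)=\sum_t(a_tb_{t+1}-a_{t+1}b_t)$. Then $|\omega(a,b)|\le2|a||b|$. Let $\mathsf E_\ell$ replace a sequence by its average on each level-$\ell$ cell, and put $\omega_\ell(a,b)=\omega(\mathsf E_\ell a,\mathsf E_\ell b)$. This equals $\omega$ applied to the sequences of cell averages.

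For a window $W$, let $P_1,\dots,P_4\in\mathbb R^2$ be the averages of $(a_k,b_k)$ over its four quarters. Let $P=(P_1+P_2)/2$ and $P'=(P_3+P_4)/2$. Writing $\wedge$ for the determinant, define

$$\alpha_W(a,b)=P\wedge P_2+P_2\wedge P_3+P_3\wedge P'+P'\wedge P .$$

Since $P\wedge P_2=\frac12P_1\wedge P_2$ and $P_3\wedge P'=\frac12P_3\wedge P_4$,

$$\sum_{W\text{ of level }\ell}\alpha_W=\omega_{\ell-1}-\omega_\ell.\tag{4}$$

The bilinear form $\alpha_W$ vanishes if either argument is constant on $W$. Set

$$\Omega(x,y)=\omega\big((x_t),(y_t)\big)-\sum_W\alpha_W(x^W,y^W),\qquad Q_0(x,y)=q(x)+\lambda\chi\,\Omega(x,y)-q(y).$$

The copies of a window $W$ interact only with one another and with $\bar x_{s(W)}$ or $\bar y_{s(W)}$. Hence

$$Q_0\text{ couples only variables whose stamps differ by at most one.}\tag{5}$$

### B.2 Properties of the Model Problem

**Lemma 1 (Conditioning).** *For all $x,y$,*

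$$\|x\|_{H_0}^2\lesssim q(x)\lesssim\kappa\|x\|_{H_0}^2,\qquad\chi|\Omega(x,y)|\lesssim\|x\|_{H_0}\|y\|_{H_0}.$$

*Proof.* **Convex part.** Let $E_k$ be the contribution of group $k$ to $E_{\rm in}$. Any two chain variables in that group differ by at most $\sqrt{mE_k}$. Thus

$$D_0\le2\chi E_{\rm in},\qquad|\Delta\bar x|^2\le2E_{\rm out}+2mE_{\rm in}.\tag{6}$$

Using $\kappa/\lambda\le\sqrt\kappa$ and Young's inequality,

$$\beta\underline x_k^2+\beta'\bar x_k^2\ge m(\underline x_k^2+\bar x_k^2)-\sqrt\kappa\,|\underline x_k-\bar x_k|\,|\underline x_k+\bar x_k|\ge\frac m2\bar x_k^2-\frac{\kappa\chi}2E_k .$$

By (6) and $\chi\le\kappa$, a constant multiple of $q$ therefore dominates each of $m|\bar x|^2$, $\chi D_0$, $\kappa m|\Delta\bar x|^2$ and the sum of the ties. By (2) and Cauchy–Schwarz,

$$m\chi\sum_{\ell=1}^n4^{-\ell}\sum_{W\text{ of level }\ell}\ \sum_{k\in W}(\bar x_k-\bar x_{s(W)})^2\le32nm\chi|\Delta\bar x|^2=32\kappa m|\Delta\bar x|^2.\tag{7}$$

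The ties and (7) together bound the last term of (3). This proves the lower bound on $q$.

For the upper bound, note that $E_{\rm in}\le4D_0$. The terms involving $E_{\rm out}$, $\beta$ and $\beta'$ are $\lesssim\kappa\|x\|^2$, because the end variables have weight $m$. By (3) and (7), the ties sum to $\lesssim\|x\|_{H_0}^2+\kappa m|\bar x|^2$.

**Coupling.** Normalize $\|x\|_{H_0}=\|y\|_{H_0}=1$. By (3) and $4^n=\chi$, both $x$ and $y$ satisfy

$$|\bar x|^2\lesssim\frac1m,\qquad D_0\lesssim\frac1\chi,\qquad\sum_\ell4^{-\ell}d_\ell^2\lesssim\frac1{m\chi},\qquad\sum_\ell d_\ell^2\lesssim\frac1m.\tag{8}$$

By (4),

$$\Omega=\big[\omega((x_t),(y_t))-\omega(\bar x,\bar y)\big]+\omega_n(\bar x,\bar y)+\sum_W\big[\alpha_W(\bar x,\bar y)-\alpha_W(x^W,y^W)\big].\tag{9}$$

We show that each of the three terms is $\lesssim1/\chi$ in absolute value.

For the first term, write $x_t=\tilde x_t+x_t'$, where $\tilde x_t=\bar x_k$ on group $k$, and do the same for $y$. Then $\omega(\tilde x,\tilde y)=\omega(\bar x,\bar y)$ and $|\omega(x',y')|\lesssim1/\chi$. In the sum

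$$\omega(\tilde x,y')=\sum_ty'_t(\tilde x_{t-1}-\tilde x_{t+1}),$$

only the first variable of each group contributes. It has weight $m$, so

$$|\omega(\tilde x,y')|\le2|\bar x|\sqrt{D_0(y)/m}\lesssim\frac1{m\sqrt\chi}=\frac1\chi.$$

The term $\omega(x',\tilde y)$ is symmetric.

The second term of (9) is at most $2^{1-n}|\bar x||\bar y|\lesssim1/\chi$ in absolute value.

For the third term, put $o_\ell(a)=2^{\ell/2}|\Delta\mathsf E_{\ell-1}a|$. Take the orthogonal Haar decomposition $a=\sum_{i=0}^na^{(i)}$, where $a^{(i)}=(\mathsf E_i-\mathsf E_{i+1})a$ for $i<n$ and $a^{(n)}=\mathsf E_na$. Since $a^{(i)}$ is constant on level-$i$ cells, $|\Delta a^{(i)}|\le2^{1-i/2}|a^{(i)}|$. Hence $o_\ell(a)\le2\sum_{i\ge\ell-1}2^{(\ell-i)/2}|a^{(i)}|$. Young's convolution inequality gives

$$\sum_\ell o_\ell(a)^2\lesssim|a|^2.\tag{10}$$

Let $\operatorname{osc}_W(a)$ be the Euclidean norm of the three differences between consecutive quarter averages of $a$ on $W$. Because $\alpha_W$ vanishes on constants, $|\alpha_W(a,b)|\lesssim\operatorname{osc}_W(a)\operatorname{osc}_W(b)$. Summing over the windows of level $\ell$,

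$$\sum_W\operatorname{osc}_W(\bar x)^2\lesssim2^{-\ell}o_\ell(\bar x)^2,\qquad\sum_W\operatorname{osc}_W(x^W-\bar x)^2\lesssim2^{-\ell}d_\ell(x)^2 .$$

Expand $x^W=\bar x+(x^W-\bar x)$, and likewise $y^W$. The third term of (9) is then bounded by a constant times

$$\sum_\ell2^{-\ell}\big[d_\ell(x)o_\ell(\bar y)+o_\ell(\bar x)d_\ell(y)+d_\ell(x)d_\ell(y)\big]\lesssim\frac1{\sqrt{m\chi}}\cdot\frac1{\sqrt m}=\frac1\chi,$$

by Cauchy–Schwarz, (8) and (10). ∎

For a pair $v=(x,y)$, write $v_{>t}$ and $v_{\le t}$ for its restrictions to stamps greater than $t$ and at most $t$. The metric $H_0$ acts on each player separately. Put

$$N=\big\lfloor\tfrac14\lambda\chi\log(1/\varepsilon)\big\rfloor .$$

**Lemma 2 (Slow decay).** *One can add to $Q_0$ a linear function of the stamp-$1$ variables so that the saddle point $v^\star$ of the resulting quadratic $Q$ satisfies $\|v^\star\|_{H_0}=1$ and $\|v^\star_{>N}\|\ge10\varepsilon$.*

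*Proof.* Define $x^\circ$ as follows. Its chain variables equal $\rho^k$ in groups $1\le k\le r$ and vanish in the other groups. Every copy of a window $W$ equals $\bar x^\circ_{s(W)}$. Let $v^\circ=(x^\circ,x^\circ)$.

If $W$ contains an index outside $(-r,r]$, then $\bar x^\circ_{s(W)}=0$, by (2) and $r\ge4m$. So every sequence of copies is constant on its whole window. The ties and the forms $\alpha_W$ thus have zero gradient at $v^\circ$.

At a chain variable, both players' components of the saddle operator equal

$$\partial_tq(x^\circ)+\lambda\chi(x^\circ_{t+1}-x^\circ_{t-1}).$$

This vanishes for $t<0$ and at interior variables of groups. For $1\le k<r$, its values at $\bar x_k$ and $\underline x_{k+1}$ are

$$\rho^k(\kappa/\lambda+\beta'-m)=0,\qquad\rho^k(-\kappa/\lambda+\beta\rho-m)=0 .$$

Choose the linear function to cancel the values at $t=0,1$, which have stamp $1$. The only remaining value is at $t=rm$, and its size is $\lesssim\lambda^3\rho^r$. Lemma 1 gives strong monotonicity, so $\|v^\star-v^\circ\|_{H_0}\le\varepsilon$ when $C_0$ is large.

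We next bound $\|v^\circ\|_{H_0}$. At level $\ell$, only $\mathcal O(2^\ell)$ pairs $(k,W)$ have $k$ and $s(W)$ on opposite sides of an end of $[1,r]$. Each contributes at most $1$ to $d_\ell(x^\circ)^2$. Every other nonzero contribution has $k\ge1$ and is at most $(2^{\ell+2}\gamma\rho^k)^2$. Hence $d_\ell(x^\circ)^2\lesssim2^\ell+4^\ell\gamma$. By (3), $m\le\lambda$ and $n\gamma\le1$,

$$\|v^\circ\|_{H_0}^2\lesssim m/\gamma+m\chi(1+n\gamma)\lesssim\lambda\chi .$$

The $\lceil1/\gamma\rceil$ groups following group $\lceil N/m\rceil$ have stamps above $N$. On them, $\rho^k\ge e^{-2\gamma k}\gtrsim\sqrt\varepsilon$. Thus $\|v^\circ_{>N}\|^2\gtrsim m\varepsilon/\gamma=\lambda\chi\varepsilon$.

For small $\varepsilon_0$ it follows that $\|v^\star_{>N}\|/\|v^\star\|_{H_0}\gtrsim\sqrt\varepsilon$, so this ratio is at least $10\varepsilon$. Rescale the linear function to normalize $v^\star$. ∎

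From now on we use orthonormal coordinates.

**Lemma 3 (Hiding the metric).** *There is a random vector $\xi\in\mathbb R^T$ that is always an eigenvector of $H_0$ and satisfies*

$$\mathbb E\,\xi\xi^\top=I,\qquad|\xi_i|\le p,\qquad\mathbb E[\xi_i\mid\xi_1,\dots,\xi_{i-1}]=0 .$$

*Proof.* We sample from a weighted Helmert basis. First consider one group, with weights $a_1,a_2,\dots$ in order and partial sums $S_j$. Let $\xi_1$ be a uniform sign. If the process has not stopped after $j$ entries, set

$$\xi_{j+1}=\begin{cases}\xi_1\sqrt{a_{j+1}/a_1}&\text{with probability }S_j/S_{j+1},\\-\xi_1S_j/\sqrt{a_1a_{j+1}}&\text{with probability }a_{j+1}/S_{j+1}.\end{cases}$$

In the second case, stop and set all later entries to zero. Each entry has conditional mean zero and size at most $5m$.

Up to sign, the outcomes form an orthogonal basis. Stopping at entry $j+1$ has probability $a_1a_{j+1}/(S_jS_{j+1})$, which is the reciprocal of that outcome's squared norm. The outcome that never stops has the same reciprocal property. So the second-moment matrix is the identity.

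On this group, each $\operatorname{Var}_\ell$ is the quadratic form of an orthogonal projector. Its range consists of the vectors supported on an initial segment and orthogonal to $(\sqrt{a_i})_i$. An outcome lies in that range if it stops within the segment, and is orthogonal to it otherwise. Every outcome is therefore an eigenvector of $H_0$.

Finally, choose one of the $2r$ groups uniformly, run this process there, multiply by $\sqrt{2r}$, and put zeros elsewhere. The conditional means vanish even when the chosen group is given. ∎

### B.3 Embedding and Query Bounds

Let $\bar U\in\mathbb R^{d\times T}$ have independent rows distributed as $\xi^\top/\sqrt d$. Its columns $\bar u_i$ inherit the stamps. Let $H_1$ be the diagonal matrix whose $j$th entry is the $H_0$-eigenvalue of row $j$. Then

$$I\preceq H_1\preceq\chi I,\qquad H_1\bar U=\bar UH_0,\qquad\mathbb E\|\bar U^\top\bar U-I\|_{\rm F}^2\le p/d.\tag{11}$$

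The matrix $\bar U^\top\bar UH_0=\bar U^\top H_1\bar U$ is symmetric, so $\bar U^\top\bar U$ commutes with $H_0$. When $\bar U^\top\bar U$ is invertible, the isometry $V=\bar U(\bar U^\top\bar U)^{-1/2}$ therefore satisfies $H_1V=VH_0$. Also $\|V-\bar U\|\le\|\bar U^\top\bar U-I\|$.

Condition on the columns of stamp at most $t$. By Lemma 3, any later column has independent, centered entries bounded by $p/\sqrt d$. Hence, for an orthogonal projector $\Pi$ determined by the conditioned columns,

$$\mathbb E\|\Pi\bar u_i\|^2\le p\operatorname{rank}(\Pi)/d\qquad(\text{stamp}(i)>t).\tag{12}$$

For $U\in\mathbb R^{d\times T}$, let $\mathbf U=\operatorname{diag}(U,U)$ and

$$\mathcal L_U(x,y)=Q(U^\top x,U^\top y)+\frac\chi2\big(\|x\|^2-\|U^\top x\|^2\big)-\frac\chi2\big(\|y\|^2-\|U^\top y\|^2\big).$$

Write the saddle operator of $Q$ as $Av-b$, where $\|A\|,\|b\|\le p$. The saddle operator of $\mathcal L_U$ is

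$$F_U(z)=\chi z+\mathbf U\big((A-\chi I)\mathbf U^\top z-b\big).\tag{13}$$

Let $F_U^{(t)}$ be (13) with $\mathbf U^\top z$ replaced by $(\mathbf U^\top z)_{\le t}$. By (5), it depends only on the columns of stamp at most $t+1$.

**Lemma 4 (Transfer).** *There are absolute constants $C_1,C_2\ge1$ such that the following holds for $\eta=(\varepsilon/\lambda)^{C_2}$. Suppose $\|U-V\|\le\eta$, and let $\Gamma$ be symmetric with $\|\Gamma\|\le\eta$. Then a fixed constant multiple of $\mathcal L_U(z)+\frac12z^\top\Gamma z$ lies in $\mathcal P(C_1\kappa,C_1\lambda,\chi)$, with $H=\operatorname{diag}(H_1,H_1)$. Moreover, no point satisfying*

$$\|(\mathbf U^\top\hat z)_{>N}\|\le\eta\|\hat z\|\tag{14}$$

*is an $\varepsilon$-solution.*

*Proof.* First take $U=V$ and $\Gamma=0$. The range of $\mathbf V$ and its orthogonal complement are both invariant under $H$. On the range, the problem is $Q$ with metric $H_0$. On the complement, the players are uncoupled with curvature $\chi I$, and $H_1\preceq\chi I\preceq\kappa H_1$. Lemma 1 gives membership in the class. The saddle point is $\mathbf Vv^\star$, which has $H$-norm $1$.

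For general $U$ and $\Gamma$, the Hessian and the linear term change by at most $p\eta$. For large $C_2$, this changes the class constants by at most a factor $2$. It moves the saddle point by at most $p\eta\le\varepsilon$ in the $H$-norm.

An $\varepsilon$-solution thus has $\|\hat z-\mathbf Vv^\star\|\le3\varepsilon$ and $\|\hat z\|\le2$. If it also satisfied (14), then $\|v^\star_{>N}\|\le3\varepsilon+4\eta<10\varepsilon$, contradicting Lemma 2. ∎

Consider a method with at most $N-1$ queries. Pad its queries to $z_1,\dots,z_{N-1}$ and call its output $z_N$. If it is randomized, fix its seed.

In each of the three cases, we show that the hypotheses of Lemma 4 and (14) hold together with probability at least $3/4$ over the construction. Averaging over seeds then gives one valid problem on which the method fails with at least that probability.

**Case (a).** Set $u_i=\bar u_i$ for stamp $1$. After receiving $z_t=(x_t,y_t)$, let $\Pi_t$ project onto the span of the vectors $x_1,y_1,\dots,x_t,y_t\in\mathbb R^d$. For $t<N$, set $u_i=(I-\Pi_t)\bar u_i$ for the columns of stamp $t+1$, and answer $F_U^{(t)}(z_t)$. At the end, set $u_i=(I-\Pi_N)\bar u_i$ for all remaining columns.

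By construction, $(\mathbf U^\top z_t)_{>t}=0$ for every $t\le N$. So all answers equal $F_U(z_t)$, and (14) holds.

The projector $\Pi_t$ has rank at most $2N$ and depends only on the columns of $\bar U$ with stamp at most $t$. By (12), $\mathbb E\|U-\bar U\|_{\rm F}^2\le p/d$. By (11) and Markov's inequality, $\|U-V\|\le\eta$ with probability at least $3/4$ once $d\ge(\lambda/\varepsilon)^C$.

**Case (b).** Take $U=\bar U$, and consider the run in which query $t$ is answered by $F_U^{(t)}(z_t)$. Then $z_t$ depends only on the columns of stamp at most $t$. By (11), (12) and a union bound, for $d\ge(\lambda/(\varepsilon\delta))^C$, with probability at least $3/4$,

$$\|U-V\|\le\eta\qquad\text{and}\qquad\|(\mathbf U^\top z_t)_{>t}\|\le\eta\delta\|z_t\|\quad(t\le N).$$

On this event, (14) holds. Every answer has error at most $p\eta\delta\|z_t\|\le\delta\|z_t\|$, so the run is admissible.

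**Case (c).** Take $U=\bar U$, $\sigma=\eta/3$ and $\Gamma=\sigma G$. Here $G$ is an independent matrix from the Gaussian orthogonal ensemble of size $2d$, with off-diagonal variance $1/(2d)$. It is standard that $\|G\|\le3$ except with probability $e^{-\Omega(d)}$.

Before query $t$, give the method all columns of stamp at most $t$. It then knows the linear term, so its queries amount to products with the Hessian $S+\sigma G$, where $S=\nabla^2\mathcal L_U$. We may assume that it chooses orthonormal vectors $e_1,\dots,e_N$ with $z_t\in\operatorname{span}(e_1,\dots,e_t)$.

Let $\Pi_t^\perp$ project onto the orthogonal complement of $e_1,\dots,e_{t-1}$. By symmetry of the Hessian, the only new part of answer $t$ is $w_t=\Pi_t^\perp(S+\sigma G)e_t$. By orthogonal invariance and induction, conditioning on $U$ and the earlier answers leaves the unobserved block $\Pi_t^\perp G\Pi_t^\perp$ with its original Gaussian law. Thus, conditionally,

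$$w_t\sim\mathcal N\Big(\Pi_t^\perp Se_t,\ \frac{\sigma^2}{2d}\big(\Pi_t^\perp+e_te_t^\top\big)\Big).$$

Call the law of this process $\mathbb P$. Define a reference law $\mathbb Q$ by replacing $\mathbf U^\top e_t$ with $(\mathbf U^\top e_t)_{\le t}$ in each mean. Put $\tau_t=(\mathbf U^\top e_t)_{>t}$. The two conditional means differ by at most $p\|\tau_t\|$.

Let $K_t$ be the Kullback–Leibler divergence $\mathrm{KL}(\mathbb P\|\mathbb Q)$ for the variables $(U,w_1,\dots,w_t)$. Then $K_0=0$, and the chain rule gives

$$K_t\le K_{t-1}+p\,d\,\mathbb E_{\mathbb P}\|\tau_t\|^2.\tag{15}$$

Under $\mathbb Q$, the vector $e_t$ depends only on the columns of stamp at most $t$ and on independent noise. By Lemma 3 and Hoeffding's lemma, each entry $X$ of $\tau_t$ satisfies $\mathbb E_{\mathbb Q}e^{dX^2/p}\le2$. The variational inequality $\mathbb E_{\mathbb P}Z\le\mathrm{KL}(\mathbb P\|\mathbb Q)+\log\mathbb E_{\mathbb Q}e^Z$, applied to each entry, yields

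$$d\,\mathbb E_{\mathbb P}\|\tau_t\|^2\le p(1+K_{t-1}).\tag{16}$$

Together, (15) and (16) give $1+K_t\le p^t$ and $\sum_{t\le N}\mathbb E_{\mathbb P}\|\tau_t\|^2\le p^N/d$.

For $d\ge(\lambda/\varepsilon)^{CN}$, with probability at least $3/4$ we therefore have $\sum_t\|\tau_t\|^2\le\eta^2$, $\|\Gamma\|\le\eta$ and $\|U-V\|\le\eta$. Expanding $z_N$ in $e_1,\dots,e_N$ and applying Cauchy–Schwarz proves (14).

### B.4 Proof of Theorem 1

Return to general $\kappa,\lambda,\chi$. Let $n$ be the largest integer with $4^n\le\chi$ and $C_1^2n4^n\le\kappa$. For $\kappa_0=4C_1^2$, we have $n\ge1$ and

$$4^n\asymp\min\{\chi,\kappa/\log\kappa\}.$$

Run the construction with this $n$ and with coupling parameter $\lambda/C_1\ge\sqrt{n4^n}$. By Lemma 4, the resulting problems lie in $\mathcal P(\kappa,\lambda,\chi)$. Appendix B.3 defeats every method making fewer than

$$N=\Big\lfloor\frac{\lambda4^n}{4C_1}\log\frac1\varepsilon\Big\rfloor$$

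queries. For small $c$ and $\varepsilon_0$, we have $N_0\le N-1$ and $N\lesssim N_0$. This proves the theorem, including its dimension bounds. ∎

### B.5 Proof of Theorem 2

In the Euclidean norm, $f$ and $g$ are $1$-strongly convex and $\kappa\chi$-smooth, and $\|B\|\le\lambda\chi$. Since $\sqrt{\kappa\chi}\le\lambda\chi$, the base method with $\varepsilon'=\varepsilon/\sqrt\chi$ proves the first claim.

For the second claim, consider one round of Algorithm 1. Let $h_i=H_{ii}$ and

$$\nu=\frac{\max_i(w_i/h_i)}{\min_i(w_i/h_i)},$$

so that initially $\nu\le\chi$.

Fix $i$. Condition on $|\zeta_i|$ and on the other coordinates of $\zeta$. As a function of $\zeta_i$, the difference $\phi_i(\zeta)-\phi_i(-\zeta)$ has slopes in $[2h_i,2\kappa h_i]$. Splitting it into odd and even parts gives

$$Y_i=Y'+\operatorname{sign}(\zeta_i)Y'',\qquad2h_i\sqrt{w_i}|\zeta_i|\le Y'\le2\kappa h_i\sqrt{w_i}|\zeta_i|,$$

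where $Y'$ and $Y''$ are fixed by the conditioning.

The variable $\sqrt{w_i}|\zeta_i|$ has mean $\sqrt{2/\pi}$ and variance $1-2/\pi$. By Chebyshev's inequality, the batch average of $Y'$ is at least $h_i$ with probability at least $0.95$. The other part is conditionally symmetric. So the batch average of $Y_i$ is at least $h_i$ with probability at least $0.47$.

Also, $\mathbb EY_i\le2\kappa h_i$. The function $\phi_i(\zeta)-\phi_i(-\zeta)$ has mean zero and is $2\kappa\sqrt{h_i}$-Lipschitz in $\|\cdot\|_H$. The Gaussian Poincaré inequality gives

$$\mathbb EY_i^2\le4\kappa^2w_ih_i\max_j(h_j/w_j)\le4\kappa^2\nu h_i^2 .$$

Hence a batch average exceeds $h_i(2\kappa+\sqrt{\kappa\nu})$ with probability at most $0.04$.

By Hoeffding's inequality, the upper quartile lies in

$$\big[h_i,\ h_i(2\kappa+\sqrt{\kappa\nu})\big]$$

except with probability $2e^{-J/12}$. With probability at least $1-\theta$, this holds for all coordinates and rounds.

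On this event, if $\nu\le4\kappa u$ with $u\ge1$, the next weights satisfy $h_i\le w_i\le4\kappa\sqrt u\,h_i$. Start from $u=\chi$. After $R$ rounds, $h_i\le w_i\le8\kappa h_i$ for every $i$.

The metric $\widehat H=\operatorname{diag}(w)/(8\kappa)$ therefore satisfies $\widehat H\preceq H\preceq8\kappa\widehat H$, so the parameters in Step 3 are valid. That step returns an $\varepsilon$-solution in $\mathcal O(\lambda\kappa\log(\lambda/\varepsilon))$ queries. The probes use $\mathcal O(\kappa RJ)$ more. ∎

Corollary 1 follows from Theorems 1 and 2 and the guarantee of the base method, with $(\kappa,\lambda,\chi)=(s^2,s,s^2)$.
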